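# The Limit Law of Trimmed k-Medoids for Functional Data under Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the asymptotic distribution of impartial trimmed k-means with centers restricted to the sample (k-medoids) in an infinite-dimensional Hilbert space. The curves consist of a smooth random signal and a regular, symmetric, log-concave noise, whose scale may be random with an atom at its positive minimum. The population optimum is assumed unique and nondegenerate. The error decreases more slowly than any power of the sample size. After centering at the optimum of a smoothed loss, it converges to white noise selected by a minimization over k Poisson processes. The bias due to this centering has a phase transition at the roughness of Brownian motion. With probability tending to one, all the medoids come from the least noisy part of the population.

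*Key words:* Functional Data, Impartial Trimming, k-Medoids, Poisson Process, Small Ball Probabilities.

## 1 Introduction

A cluster center chosen among the observations can be computed from the distance matrix, and it points to an actual individual. This is the idea behind the k-medoids of [13]. Cuesta-Albertos and Fraiman [6] combined it with impartial trimming ([11], [7]) to obtain a robust procedure for functional data. They proved its consistency, anticipated a loss of efficiency, and left its asymptotic distribution open. They also proposed to regard the selected curves as typical members of their clusters.

We obtain this distribution for data $X=Y+\sigma Z$ in an infinite-dimensional Hilbert space. The noise $Z$ is symmetric, log-concave and regular under shifts, and its coordinates need not be Gaussian or independent. The signal $Y$ is smoother than the noise and may have any number of groups. The scale $\sigma$ has minimum 1, attained with positive probability. We assume finite moments and a unique, nondegenerate population optimum.

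Let $G(t)=\Pr[\|Z\|^2\le t]$, let $G(t_n)=1/n$, and let $\theta_n$ be the slope of $\log G$ at $t_n$. The results are as follows.

- The squared error of each medoid is equivalent to $t_n$, which tends to zero more slowly than any power of $n$.
- In any fixed direction the fluctuations have the much smaller order $\theta_n^{-1/2}$. Their limit has the same form for every noise in the class. It is Gaussian if $k=1$.
- The fluctuations are centered at the optimum of a modified problem, in which the loss $\Phi(r)$ becomes $\Phi(\sqrt{r^2+t_n})$. Suppose that the noise eigenvalues decay like $i^{-q}$ and that this shift does not vanish to first order. Then it is negligible for $q>2$ and dominates the fluctuations for $q<2$.
- Asymptotically all the medoids have $\sigma=1$, even those of clusters made almost entirely of noisier curves. Thus they need not be typical of their clusters.

Earlier asymptotic results on k-medoids concern consistency ([6], [1], [12]). The central limit theorems in [17] and [10] deal with unrestricted centers in finite dimension. On the probabilistic side, the closest results are [8], [15] and [16], which describe the lower tail of series with independent terms. They give a Gumbel law for the distance from the origin to the nearest observation when the coordinates are independent, and [16] derives logarithmic rates for functional regression. Our problem also requires the directions of all the close observations, and the way in which the criterion chooses among them.

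There are two difficulties. First, the excess risk has order $t_n$, while the competing candidates differ by only $1/\theta_n=o(t_n)$, so an ordinary quadratic expansion is too coarse. We treat the squared norm of the error as a separate parameter, and expand in a weak norm. Second, no sharp small ball asymptotics are available for our class of noises. We replace them by an invariance argument and Bernstein's theorem on absolutely monotone functions. That argument is in the spirit of the classical derivation of the normal law from uniform distributions on high-dimensional spheres (see [9]).

Section 2 describes the estimates and the model. Section 3 states the results, and Section 4 works them out for Brownian noise. The proofs are in the Appendix.

Throughout, $E$ is a separable, infinite-dimensional real Hilbert space, and $E^k$ carries the product Hilbert norm. The symbol $\Rightarrow$ denotes convergence in law, and $C$ denotes a constant which may change from line to line.

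## 2 Trimmed k-medoids and the model.

### 2.1 Parameters and estimates.

Fix $k\ge1$ and $\alpha\in[0,1)$. The loss is $\Phi(r)=\varphi(r^2)$, where $\varphi$ is continuous on $[0,\infty)$, vanishes at 0, and is $C^2$ on $(0,\infty)$. We assume that, for some $m\geq 1$,
$$\varphi'>0,\qquad \varphi'(s)+|\varphi''(s)|\le C(s^m+s^{-m}).$$
All the powers $\Phi(r)=r^p$, $p>0$, are included.

For $g=(g_1,\dots,g_k)\in E^k$ put $d_g(x)=\min_j\|x-g_j\|^2$. The trimmed risk is
$$D(g,P)=\inf_\tau\int\varphi(d_g)\,\tau\,dP=\int_0^\infty\big(1-\alpha-P[d_g\le v]\big)_+\,d\varphi(v),\tag{1}$$
where $\tau:E\to[0,1]$ ranges over the measurable functions with $\int\tau\,dP\ge1-\alpha$. The second expression holds because it is optimal to keep the points with the smallest $d_g$.

Let $X_1,\dots,X_n$ be independent copies of $X$, with law $P$ and empirical measure $P_n$. The *trimmed k-medoids* $\hat h=(\hat h_1,\dots,\hat h_k)$ are any measurable minimizer of $D(\cdot,P_n)$ over $\{X_1,\dots,X_n\}^k$. This is the approximate estimate of [6]. For $\alpha=0$ it is the usual k-medoids estimate.

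We write $D(g)=D(g,P)$. For $t\ge0$, $D_t(g)$ denotes the trimmed risk with loss $\varphi(\cdot+t)$. The cell $R_j(g)$ is the set of untrimmed points whose nearest center is $g_j$. It does not depend on $t$.

### 2.2 The model.

Let $X=Y+\sigma Z$, with $(Y,\sigma)$ independent of $Z$.

**(A1)** The law $\mu$ of $Z$ is symmetric and log-concave [4]. Its covariance operator $\mathcal C$ is injective, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and orthonormal eigenvectors $e_i$. Put $E_0=\mathcal C^{1/2}(E)$ and $\|a\|_0=\|\mathcal C^{-1/2}a\|$. There is $M<\infty$ such that, for every $a\in E_0$, the law of $Z+a$ has a density $\rho_a$ with respect to $\mu$, and
$$\rho_a\,\rho_{-a}\ge\exp(-M\|a\|_0^2)\quad\mu\text{-a.e.}\tag{2}$$

**(A2)** $Y\in E_0$ and $\sigma\ge1$ almost surely, $\Pr[\sigma=1]>0$, and $\|Y\|_0$ and $\sigma$ have moments of all orders.

**(A3)** $D$ has a minimizer $h=(h_1,\dots,h_k)$, unique up to order.

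Condition (2) bounds the curvature of the log-density of the noise. Every Gaussian law with injective covariance satisfies it with $M=1$. It also holds for $Z=\sum\sqrt{\lambda_i}\,\zeta_ie_i$ when the $\zeta_i$ are independent, with unit variance and density $e^{-\psi}$, where $\psi$ is even and $0\le\psi''\le M$. Logistic scores are an example.

Log-concave laws have moments of all orders [4], so the same is true of $\|X\|$. Outliers correspond to large values of $Y$ or $\sigma$. We always order $\hat h$ so as to minimize $\|\hat h-h\|$.

The function $G$ is continuous, strictly increasing and log-concave on $(0,\infty)$; see the Appendix. For $n\ge2$ we define
$$G(t_n)=1/n,\qquad \theta_n=\text{the right derivative of }\log G\text{ at }t_n.$$

## 3 Asymptotic Results.

We first describe the population risk. Its differentiability follows from the model and need not be assumed. Put
$$p_j=\mathbb E\big[\varphi'(\|X-h_j\|^2)\,1_{R_j(h)}(X)\big]>0.$$

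**Proposition 3.1** *Assume (A1)–(A3). There is a quadratic form $K$ on $E^k$ such that*
$$D(h+u)=D(h)+\sum_jp_j\|u_j\|^2-K(u)+o(\|u\|^2).$$
*Moreover, $K$ is continuous for a norm $\|u\|_*^2=\sum_j\langle Au_j,u_j\rangle$, where $A$ is a positive, injective trace class operator on $E$. The operator $A$ can be chosen to dominate any given positive trace class operator.*

We fix $A$ as constructed in the proof. Define the Hessian $\Gamma$ by $\langle\Gamma u,u\rangle=2\sum_jp_j\|u_j\|^2-2K(u)$. Our last assumption is the usual one in [17] and [10].

**(A4)** $\langle\Gamma u,u\rangle>0$ for every $u\ne0$.

**Proposition 3.2** *Assume (A1)–(A4). For small $t\ge0$, $D_t$ has a unique critical point $h(t)$ in a fixed neighborhood of $h$, and it is a local minimum. Furthermore $h(t)=h+tb+o(t)$, where*
$$b=2\,\Gamma^{-1}\Big(\mathbb E\big[\varphi''(\|X-h_j\|^2)\,(X-h_j)\,1_{R_j(h)}(X)\big]\Big)_{j\le k}.$$
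*If $\Phi(r)=r^2$, then $h(t)=h$.*

Let $E_*$ be the completion of $E$ for the norm $\langle Au,u\rangle^{1/2}$. It carries the white noise measure $\gamma$, under which the coordinates in an orthonormal basis of $E$ are independent $N(0,1/2)$ variables. The form $K$ extends continuously to $E_*^k$. Convergence in law in $E_*$, for a suitable $A$, includes the joint convergence of any finite number of inner products.

Take $k$ independent Poisson processes on $\mathbb R\times E_*$, each with intensity $e^x\,dx\otimes\gamma$. Choose one point $(T_j,W_j)$ from each process so as to minimize
$$\sum_jp_jT_j-K(W_1,\dots,W_k),\tag{3}$$
and call the chosen points $(T_j^*,W_j^*)$. Write $W^*=(W_1^*,\dots,W_k^*)$.

**Theorem 3.3 (Limit law of the trimmed k-medoids)** *Assume (A1)–(A4). Almost surely, (3) has a unique minimizer. The numbers $\pi_{n,j}=n\Pr[\|X-h_j(t_n)\|^2\le t_n]$ are at most 1 and are bounded away from 0. In $(\mathbb R\times E_*)^k$,*
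$$\Big(\theta_n\big(\|\hat h_j-h_j(t_n)\|^2-t_n\big)+\log\pi_{n,j},\ \ \sqrt{\theta_n}\,\big(\hat h_j-h_j(t_n)\big)\Big)_{j\le k}\ \Rightarrow\ (T_j^*,W_j^*)_{j\le k}.$$
*In addition, $t_n\to0$, $t_n\theta_n\to\infty$ and $\theta_n=n^{o(1)}$.*

The following corollaries hold under the same assumptions.

**Corollary 3.4 (Size of the error)** *For each $j$, $\|\hat h_j-h_j\|^2/t_n\to1$ in probability, and $t_n=n^{-o(1)}$. If $\Gamma$ is block diagonal with blocks $\Gamma_j$, in particular if $k=1$, then the $W_j^*$ are independent, centered and Gaussian, with covariances $p_j\Gamma_j^{-1}$.*

**Corollary 3.5 (Phase transition of the bias)** *Suppose that $\lambda_i\asymp i^{-q}$ with $q>1$. Then $t_n\asymp(\log n)^{1-q}$ and $\theta_n\asymp(\log n)^q$. The following hold in $E_*^k$.*

1. *If $q>2$, or if $\Phi(r)=r^2$, then $\sqrt{\theta_n}(\hat h-h)\Rightarrow W^*$.*
2. *If $q=2$, then $t_n\sqrt{\theta_n}\asymp1$ and $\sqrt{\theta_n}(\hat h-h)-t_n\sqrt{\theta_n}\,b\Rightarrow W^*$.*
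3. *If $q<2$, then $(\hat h-h)/t_n\to b$ in probability.*

To see which individuals are selected, attach to each curve a covariate $I$, such as a group label, with $(I,Y,\sigma)$ independent of $Z$.

**Corollary 3.6 (Origin of the medoids)** *With probability tending to one, all the medoids are observations with $\sigma=1$.*

*Suppose also that $Z$ is Gaussian. For an event $S$ determined by $(I,Y,\sigma)$, put*
$$w_j(S)=\mathbb E\big[1_S\,1_{\{\sigma=1\}}\exp(-\|Y-h_j\|_0^2/2)\big].$$
*Given such events $S_1,\dots,S_k$, the probability that the $j$-th medoid satisfies $S_j$ for every $j$ tends to $\prod_jw_j(S_j)/w_j(\Omega)$, where $\Omega$ is the sure event.*

**Remark 3.7** The Hilbert structure and the condition $Y\in E_0$ are both used in the proofs. We make no claim for the general Banach spaces of [6], or for signals rougher than the noise. We do not study the unrestricted estimate either. In the simplest case, $k=1$, $\alpha=0$ and $\Phi(r)=r^2$, it is the sample mean. There Corollary 3.4 shows that the squared error of the medoid is larger by a factor $n^{1-o(1)}$.

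## 4 An example: Brownian noise

Let $E=L^2[0,1]$ and let $Z$ be Brownian motion. Then $E_0$ consists of the absolutely continuous functions with $a(0)=0$ and $a'\in L^2$. By [5], $\log G(t)\sim-1/(8t)$ as $t\to0$. Concavity allows us to differentiate this relation, so $t_n\sim1/(8\log n)$ and $\theta_n\sim8\log^2n$. Under (A2)–(A4), therefore,
$$(\log n)\,\|\hat h_j-h_j\|^2\to\frac18\ \text{ in probability},\qquad(\log n)(\hat h-h)\Rightarrow\frac{W^*}{\sqrt8}+\frac b8\ \text{ in }E_*^k.$$

Consider first the classical medoid, with $k=1$, $\alpha=0$ and $\Phi(r)=r$. Here $h$ is the spatial median, and (A3) and (A4) are automatic. Writing $R=\|X-h\|$ and $v=(X-h)/R$, we have
$$p_1=\mathbb E\frac1{2R},\qquad\Gamma=\mathbb E\frac{\mathrm{Id}-v\otimes v}{R},\qquad b=-\frac12\,\Gamma^{-1}\,\mathbb E\frac v{R^2}.$$
The limit is Gaussian, with mean $b/8$ and covariance $p_1\Gamma^{-1}/8$.

The bias can be nonzero. Let $\sigma=1$, and let $Y$ be uniform on the vertices of an acute, non-equilateral triangle in $E_0$, dilated by a factor $N$. As $N\to\infty$, $h/N$ tends to the Fermat point of the original triangle. Also $N^2\,\mathbb E[v/R^2]\to\frac13\sum v_i/r_i^2$, where $v_i$ and $r_i$ are the directions and distances from that point to the vertices. Up to a factor, the only linear relation between the $v_i$ is $\sum v_i=0$, and the $r_i$ are not all equal. So $b\ne0$ for large $N$. This argument applies to any noise satisfying (A1).

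Next take $k=2$, $\alpha=0$ and $\Phi(r)=r^2$. Let $X$ be $Ny+Z$ or $-Ny+\sigma_2Z$ with equal probabilities, where $0\ne y\in E_0$ and $\sigma_2>1$. Comparison with the centers $\pm Ny$ shows that every optimal pair lies within a bounded distance of them. In that convex region the Hessian differs from the identity only by terms involving the Gaussian tails and density at the separating hyperplane. These terms vanish as $N\to\infty$, so (A3) and (A4) hold for large $N$.

Fix such an $N$. By Corollary 3.6, *both* medoids belong to the first group with probability tending to one, however close $\sigma_2$ is to 1. This is a limiting statement, and for well separated groups it requires enormous samples. It shows that consistency of the medoids does not make them representative.

## 5 Appendix. Proofs

We begin with some estimates on balls. Part (b) below is the midpoint argument used in [2] to prove concentration on uniformly convex bodies. We put $G(t)=0$ for $t\le0$.

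**Lemma 5.1** *Assume (A1) and (A2).*

*(a) Let $V\subset E_0$ be finite-dimensional, with orthogonal projection $\Pi$. Given $Z-\Pi Z$, the vector $\Pi Z$ has a positive log-concave density $f$. Both $\sup f$ and $\int|\nabla f|^2/f$ are bounded by constants depending only on $V$, $\mathcal C$ and $M$. For every $d$,*
$$G(t)\le\big(eMt/(d\lambda_d)\big)^{d/2}.\tag{4}$$

*(b) Conditionally on $(Y,\sigma)$, for $g\in E$, $\|v\|=1$ and $r\ge0$,*
$$\Pr[\|X-g\|^2\le t]\le G(t/\sigma^2),\qquad\Pr[\|X-g\|^2\le t,\ \langle X-g,v\rangle\ge r]\le G(t-r^2).$$

*(c) Let $a\in E_0$ and $|s|\le1$. Conditionally on $(Y,\sigma)$, the difference between the laws of $X+sa$ and $X$ has total variation at most $2|s|\,e^{M\|a\|_0^2}G(t)$ on any ball of squared radius $t$.*

*(d) For $a\in E_0$, $\Pr[\|Z+a\|^2\le t]\ge e^{-M\|a\|_0^2/2}G(t)$.*

PROOF.- (a) We use two standard facts from [3]. The conditional measures of a log-concave measure on the translates of $V$ are log-concave. If the measure is equivalent to its shifts by elements of $V$, they are equivalent to Lebesgue measure.

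Thus $\rho_a=f(\cdot-a)/f$ for $a\in V$. By (2), the convex function $\psi=-\log f$ has second differences at most $M\|a\|_0^2$. In coordinates orthonormal for $\|\cdot\|_0$ we get $0\le\psi''\le M$. Let $d=\dim V$. Comparison with a Gaussian density at the mode gives $f\le(M/2\pi)^{d/2}$, and integration by parts gives $\int|\nabla\psi|^2f=\int f\Delta\psi\le Md$.

Now take $V=\operatorname{span}(e_1,\dots,e_d)$. If $\|Z\|^2\le t$, then $\|\Pi Z\|_0^2\le t/\lambda_d$. The latter ball has volume at most $(2\pi et/(d\lambda_d))^{d/2}$, which proves (4).

(b) Let $B$ be the set of values of $Z$ for which the second event occurs. If $z_1,z_2\in B$ and $u_i=Y+\sigma z_i-g$, then
$$\sigma^2\Big\|\frac{z_1-z_2}2\Big\|^2=\frac{\|u_1\|^2+\|u_2\|^2}2-\Big\|\frac{u_1+u_2}2\Big\|^2\le t-r^2.$$
By symmetry and log-concavity, $\mu(B)=\sqrt{\mu(B)\mu(-B)}\le G((t-r^2)/\sigma^2)$. Dropping the half-space condition gives the first inequality, which is Anderson's.

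(c) By (a), the function $l(s)=\log\rho_{sa}(z)$ is concave for almost every $z$. Also $l(0)=0$ and $l(1)+l(-1)\ge-M\|a\|_0^2$. For $0\le s\le1$ we have $sl(1)\le l(s)\le-sl(-1)$, and similarly for negative $s$. Hence $|l(s)|\le|s|\,l_0$, where $l_0=M\|a\|_0^2+\max(l(1),l(-1))$. It follows that
$$|\rho_{sa}-1|\le|s|\,e^{l_0}\le|s|\,e^{M\|a\|_0^2}(\rho_a+\rho_{-a}).$$
Integrate over a ball and use Anderson's inequality. Multiplication of $Z$ by $\sigma\ge1$ only shrinks the relevant shift and ball.

(d) On a centered ball, $\rho_a$ has the same integral as $(\rho_a+\rho_{-a})/2$, which is at least $\sqrt{\rho_a\rho_{-a}}$. •

Since $E_0$ is dense, $\mu$ and $P$ have full support. By (a), they give no mass to hyperplanes or spheres. So $G$ is continuous and strictly increasing, and $t_n\to0$. The function $r\mapsto G(r^2)$ is increasing and log-concave, and therefore $G$ is log-concave. Consequently
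$$nG(t_n+x/\theta_n)\le e^x\quad\text{for all }x\in\mathbb R.\tag{5}$$
Concavity also gives $\theta_n\ge\log G(1)+\log n$ for large $n$, so $\theta_n\to\infty$. Finally, (4) and (b) show that $\sup_g\mathbb E\|X-g\|^{-r}<\infty$ for every $r>0$.

The next result describes the observations close to a given point. It holds for every positive, injective trace class $A$. Put
$$J_n(u)=\big(\theta_n(\|u\|^2-t_n),\ \sqrt{\theta_n}\,u\big),$$
and write $(x,W)$ for a point of $\mathbb R\times E_*$.

**Proposition 5.2** *Assume (A1) and (A2). Let $g_n\in E$, let $S$ be an event determined by $(I,Y,\sigma)$, and put $\Lambda_n=n\Pr[S,\ J_n(X-g_n)\in\cdot\,]$. Along any subsequence on which $\Lambda_n[x\le0]\to c$, we have $\Lambda_n\to c\,e^xdx\otimes\gamma$ weakly on each set $\{x\le x_0\}$.*

PROOF.- Lemma 5.1(b) and (5) give, for all $x_0\in\mathbb R$, $r\ge0$ and unit vectors $v\in E$,
$$\Lambda_n[x\le x_0]\le e^{x_0},\qquad\Lambda_n[x\le x_0,\ \langle W,v\rangle\ge r]\le e^{x_0-r^2}.\tag{6}$$
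So, along a further subsequence, the joint measure of $x$ and the coordinates $\langle W,e_i\rangle$ converges to a measure $\Lambda$ on $\mathbb R\times\mathbb R^{\mathbb N}$. The convergence holds against bounded continuous functions vanishing for large $x$. The function $F(x_0)=\Lambda[x\le x_0]$ satisfies $F(x_0)\le e^{x_0}$.

Fix $d$, and let $\xi\in\mathbb R^d$ be the first $d$ coordinates of $W$. Adding $\theta_n^{-1/2}a$ to $X$, with $a\in\operatorname{span}(e_1,\dots,e_d)$, acts as
$$(x,\xi)\mapsto(x+2\langle\xi,a\rangle+\|a\|^2,\ \xi+a).$$
By Lemma 5.1(c) and (5), this changes $\Lambda_n$ on $\{x\le x_0\}$ by $O(\theta_n^{-1/2})$ in total variation. Hence $\Lambda$ is invariant under these maps.

In the variables $y=x-|\xi|^2$ and $\xi$, they are the translations of $\xi$. The image of $\Lambda$ in these variables is locally finite, so it has the form $\nu_d(dy)\,d\xi$. Integrating over $\xi$,
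$$F(x)=\operatorname{vol}_d\int(x-y)_+^{d/2}\,\nu_d(dy),\tag{7}$$
where $\operatorname{vol}_d$ is the volume of the unit ball of $\mathbb R^d$.

As (7) holds for every $d$, the function $F$ is smooth and all its derivatives are nonnegative on $\mathbb R$. Bernstein's theorem [18] gives $F(x)=\int_{[0,\infty)}e^{sx}\,\nu(ds)$ for a positive measure $\nu$. But $F(x)\le e^x$ on the whole line. Letting $x\to+\infty$ and $x\to-\infty$, we see that $\nu$ is concentrated at 1. Thus $F(x)=ce^x$.

For even $d$, differentiating (7) $d/2+1$ times gives $\nu_d(dy)=c\pi^{-d/2}e^y\,dy$. The density of $(x,\xi)$ is therefore $c\,e^x\pi^{-d/2}e^{-|\xi|^2}$, which identifies $\Lambda$.

It remains to pass to $E_*$. By (6),
$$\int_{x\le x_0}\langle W,v\rangle^2\,d\Lambda_n\le2e^{x_0}\|v\|^2\quad\text{for all }v\in E.$$
Approximating by finite combinations of the $e_i$, we obtain convergence of any finite set of coordinates in the eigenbasis of $A$. The same bound controls the remaining part of $\|W\|_*^2$ by a tail of the trace of $A$, uniformly in $n$. •

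Take $X=Z$, $g_n=0$ and $S=\Omega$. Then $\log(nG(t_n+x/\theta_n))\to x$ for every $x$. Since $x$ can be any negative number, $t_n\theta_n\to\infty$. These functions of $x$ are concave, so their right derivatives tend to 1 locally uniformly. Evaluating them at the point corresponding to $t_{2n}$, which tends to $-\log2$, gives $\theta_{2n}/\theta_n\to1$. As $\theta_n$ is monotone, we have proved that
$$t_n\theta_n\to\infty,\qquad\theta_n=n^{o(1)}.\tag{8}$$

We turn to the population risk, assuming (A1)–(A3). The $h_j$ are distinct, because a repeated center could be moved without increasing the risk. Freezing the cells of $h$ gives a smooth upper bound for $D$ which touches it at $h$. Its gradient vanishes there, so
$$h_j=\mathbb E[X\chi_j]/\mathbb E\chi_j,\qquad\chi_j=\varphi'(\|X-h_j\|^2)\,1_{R_j(h)}(X).\tag{9}$$
For a random variable $\chi$ we have $|\mathbb E[\sigma\chi\langle Z,v\rangle]|\le\|\sigma\chi\|_{L^2}\|\mathcal C^{1/2}v\|$. Together with (A2), this gives
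$$\|\mathbb E[X\chi]\|_0\le C\|\chi\|_{L^4}.\tag{10}$$
In particular $h_j\in E_0$.

We now free the squared norms of the centers. On the convex set
$$\mathcal Z=\{z=(g,\beta)\in E^k\times\mathbb R^k:\ \beta_j\ge\|g_j\|^2\text{ for all }j\},$$
consider the nonnegative costs $c_j=\|X\|^2-2\langle X,g_j\rangle+\beta_j$. Let $\mathcal D(z)$ be the trimmed mean of $\varphi(\min_jc_j)$, as in (1). Thus $D_t(g)=\mathcal D(g,(\|g_j\|^2+t)_j)$. Put $z^0=(h,(\|h_j\|^2)_j)$, and use the Euclidean norm for $\beta$ in all the norms below.

**Lemma 5.3** *There are positive, injective trace class operators $A_1\le A$, with common eigenvectors and eigenvalues $\eta_i'=o(\eta_i)$, having the following property. Let $\|\cdot\|_1$ and $\|\cdot\|_*$ be their norms. There is a symmetric bilinear form $B$, continuous for $\|\cdot\|_1$, such that*
$$\mathcal D'(z')v-\mathcal D'(z)v=B(z'-z,v)+o(\|z'-z\|_*)\,\|v\|_*\tag{11}$$
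*uniformly in $v$, as $z,z'\to z^0$ within $\mathcal Z$ in the original norm. The operator $A_1$ may dominate any given positive trace class operator.*

PROOF.- Suppose that $\alpha>0$. Introduce the extra cost $c_0=s$, and put
$$\mathcal F(z,s)=\mathbb E\,\varphi\big(\min_{0\le j\le k}c_j\big)-\alpha\varphi(s).$$
By (1), $\mathcal D(z)=\max_s\mathcal F(z,s)$. The maximum is attained at the $(1-\alpha)$-quantile $s(z)$ of $\min_{j\ge1}c_j$. By full support, $s(z)\to s^0:=s(z^0)>0$ as $z\to z^0$. For $\alpha=0$, omit $c_0$ and $s$ throughout.

*Step 1: conditioning.* Choose $V\subset E_0$ containing the $h_j$, of finite dimension $d>2m+2$. Put $\xi=\Pi X$, $X'=X-\xi$ and $\zeta=(Y,\sigma,Z-\Pi Z)$. Given $\zeta$, the vector $X'$ is fixed. Since $\sigma\ge1$, $\xi$ has a density $f_\zeta$ satisfying the bounds of Lemma 5.1(a). For $j\ge1$,
$$c_j=|\xi|^2-2\langle\xi,\Pi g_j\rangle+\omega_j,\qquad\omega_j=\|X'\|^2-2\langle X',g_j\rangle+\beta_j\ge|\Pi g_j|^2.$$
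Therefore $\mathcal F=\mathbb E\Psi_\zeta(\Pi g,\omega,s)-\alpha\varphi(s)$, where $\Psi_\zeta=\int_V\varphi(\min_jc_j)f_\zeta\,d\xi$ is a function of finitely many variables. These variables are affine in $(z,s)$.

Let $Q_j\subset V$ be the set where $c_j$ is minimal. If the parameters move in a direction with increments $\dot c_j$, the first derivative of $\Psi_\zeta$ is $\sum_j\int_{Q_j}\varphi'(c_j)\dot c_jf_\zeta$. The rule for differentiating integrals over moving domains, used in the same way in [17], gives the second derivative
$$\sum_j\int_{Q_j}\varphi''(c_j)\,\dot c_j^{\,2}f_\zeta\,d\xi-\sum_{i<j}\int_{Q_i\cap Q_j}\varphi'(c_j)\frac{(\dot c_i-\dot c_j)^2}{|\nabla_\xi(c_i-c_j)|}\,f_\zeta\,dS,\tag{12}$$
provided that triple ties have zero surface measure.

At $(z^0,s^0)$ we have $c_j=|\xi-h_j|^2+\|X'\|^2$, and $X'\ne0$ almost surely. The interfaces are pieces of spheres and of bisectors of distinct points. Triple ties thus have codimension at least two, and this persists for nearby parameters. The density $f_\zeta$ is continuous and decays exponentially. Hence, for almost every $\zeta$, $\Psi_\zeta$ is $C^2$ near the base point.

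*Step 2: domination.* Restrict $(z,s)$ to a small convex neighborhood of $(z^0,s^0)$, with $z\in\mathcal Z$. Along a segment, a point $\xi$ which changes cell is crossed by one of the surfaces $\{c_i=c_j\}$. So the Lipschitz constant of $\nabla\Psi_\zeta$ is bounded by the absolute values of the integrals in (12), taken over all of $V$ and over the whole surfaces. We estimate these for a unit increment, for which $|\dot c_j|\le C(1+|\xi|)$.

- The singularities of $\varphi'$ and $\varphi''$ contribute a bounded amount, because $c_j\ge|\xi-\Pi g_j|^2$, $f_\zeta\le C$ and $d-1>2m$.
- A sphere of radius $r\le\sqrt s$ contributes at most $Cr^{d-2}$.
- On a hyperplane, $|\nabla_\xi(c_i-c_j)|$ is bounded below. The integral of $w=(1+|\xi|^2)^{m+1}f_\zeta$ over the hyperplane is at most $\int_V|\nabla w|$. By the Cauchy–Schwarz inequality and the bound on $\int|\nabla f_\zeta|^2/f_\zeta$, this is controlled by a conditional moment of $|\xi|$.

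The other factors grow polynomially in $|\xi|$ and $\|X'\|$. Thus $\nabla\Psi_\zeta$ has Lipschitz constant at most $L_\zeta=C\,\mathbb E[(1+\|X\|)^{m'}\mid\zeta]$ for some $m'$. We may take $L_\zeta\ge1$, and $L_\zeta$ has moments of all orders.

*Step 3: the weak norm.* Let $A_0$ be any positive, injective trace class operator, and put
$$A_1=A_0+\Pi+\mathbb E[L_\zeta\,X'\otimes X'].$$
This operator has finite trace. Define $A$ by enlarging its eigenvalues $\eta_i'$ to $\eta_i$, with $\sum\eta_i<\infty$ and $\eta_i'/\eta_i\to0$. Let $\delta_v(\zeta)$ be the increment of $(\Pi g,\omega,s)$ caused by an increment $v$ of $(z,s)$. Then $\mathbb E[L_\zeta|\delta_v|^2]\le C\|v\|_1^2$.

Averaging the Hessians of $\Psi_\zeta$ at the base point, and including the term $-\alpha\varphi(s)$, defines a form $B_{\mathcal F}$ which is continuous for $\|\cdot\|_1$. Take two points at distance at most $r$ from $(z^0,s^0)$, with difference $\Delta$. The remainder in the analogue of (11) for $\mathbb E\Psi_\zeta$ is at most
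$$\mathbb E\big[\varepsilon_rL_\zeta|\delta_\Delta||\delta_v|\big]\le C\big(\mathbb E[\varepsilon_r^2L_\zeta|\delta_\Delta|^2]\big)^{1/2}\|v\|_1.$$
Here $\varepsilon_r=\varepsilon_r(\zeta)\le2$, and $\varepsilon_r\to0$ almost surely as $r\to0$, by Step 1.

The seminorms of $\Delta$ on the right are bounded by $C\|\Delta\|_1$ and tend to zero pointwise. The unit ball of $\|\cdot\|_*$ is totally bounded for $\|\cdot\|_1$, so they tend to zero uniformly on it. This proves (11) for $\mathcal F$.

*Step 4: elimination of $s$.* We have $\partial_s\mathcal F=\varphi'(s)(\Pr[\min_{j\ge1}c_j>s]-\alpha)$. At the base point, only the sphere terms of (12) remain in $\partial_s^2\mathcal F$. Since $f_\zeta>0$ and $\Pr[\|X'\|^2<s^0]>0$, this derivative is strictly negative.

Apply the expansion of Step 3 to the identity $\partial_s\mathcal F(z,s(z))=0$. It shows that $s(z')-s(z)$ equals a fixed $\|\cdot\|_1$-continuous linear functional of $z'-z$, up to $o(\|z'-z\|_*)$. Substitution in $\mathcal D'(z)=\partial_z\mathcal F(z,s(z))$ gives (11). •

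PROOF OF PROPOSITIONS 3.1 AND 3.2.- Put $\bar u=(u,(2\langle h_j,u_j\rangle)_j)$ and $K(u)=-B(\bar u,\bar u)/2$. Since $h_j\in V$, this form is continuous for $\|\cdot\|_1$. The increment of $z$ corresponding to $g=h+u$ is $\bar u+(0,(\|u_j\|^2)_j)$. By (9), the value of $\mathcal D'(z^0)$ on it is $\sum p_j\|u_j\|^2$. Integrating (11) along the segment proves Proposition 3.1.

The form $K$ is compact on $E^k$. Hence (A4) gives $\kappa\in(0,1)$ such that
$$K(u)\le(1-\kappa)\sum_jp_j\|u_j\|^2,\tag{13}$$
and $\Gamma$ is invertible. The gradient of $D_t$ has components
$$\nabla_jD_t(g)=-2\,\mathbb E\big[\varphi'(\|X-g_j\|^2+t)(X-g_j)1_{R_j(g)}(X)\big].$$
By (11), it is strictly differentiable in $(g,t)$, $t\ge0$, at $(h,0)$, with derivative $\Gamma$ in $g$. So, for small $t$, the map $g\mapsto g-\Gamma^{-1}\nabla D_t(g)$ is a contraction of a fixed small ball around $h$, and $D_t$ is strongly convex on that ball. This defines $h(t)$. Differentiating the displayed gradient in $t$ gives the formula for $b$. If $\varphi(s)=s$, the gradient does not depend on $t$. •

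We record two consequences. The point $h_j(t)$ satisfies (9) with weights $\chi_{j,t}=\varphi'(\|X-h_j(t)\|^2+t)1_{R_j(h(t))}(X)$. These converge almost surely to $\chi_j$ as $t\to0$, and they are bounded in every $L^r$. By (10) and the inequality $\mathbb E\langle X,u\rangle^2\le C\|u\|_*^2$,
$$\|h_j(t)-h_j\|_0\to0,\qquad|\langle h_j(t)-h_j,u\rangle|=o(1)\|u\|_*.\tag{14}$$

Next put $r_j=\|u_j\|^2-t$. As $t\to0$ and $\|u\|\to0$,
$$D(h(t)+u)-D_t(h(t))=\sum_jp_jr_j-K(u)+o\Big(\sum_j|r_j|+\|u\|_*^2\Big).\tag{15}$$
Indeed, the two terms on the left are values of $\mathcal D$ at points differing by $\Delta=(u,(2\langle h_j(t),u_j\rangle+r_j)_j)$. Since $h(t)$ is critical, the linear term is $\sum_jr_j\,\mathbb E\chi_{j,t}$. By (14), $\Delta$ differs from $\bar u$ by $o(\|u\|_*)+O(\sum|r_j|)$. Now (15) follows by integrating (11).

**Lemma 5.4** *Assume (A1)–(A3). With probability tending to one, $|D(g,P_n)-D(g)|\le n^{-1/3}$ for all $g\in\{X_1,\dots,X_n\}^k$. Moreover $\hat h\to h$ in probability.*

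PROOF.- Condition on the points of a tuple, apply the Dvoretzky–Kiefer–Wolfowitz inequality to the other observations, and sum over the $n^k$ tuples. With probability tending to one,
$$\sup_v|P_n[d_g\le v]-P[d_g\le v]|\le C\sqrt{\log n/n}$$
for all of them. For any fixed $\epsilon>0$, also $\max_i\|X_i\|\le n^\epsilon$ with probability tending to one. Splitting (1) at $v=4n^{2\epsilon}$ then bounds the difference of the risks by
$$C\varphi(4n^{2\epsilon})\sqrt{\log n/n}+\int_{4n^{2\epsilon}}^\infty\Pr[\|X\|>\sqrt v/2]\,d\varphi(v).$$
This is $o(n^{-1/3})$ for small $\epsilon$.

Since $D$ is continuous and $P$ has full support, it follows that $D(\hat h)\to D(h)$ in probability. It suffices to show that any deterministic minimizing sequence $g^n$ converges to $h$, up to order.

Along a subsequence, each $g_j^n$ either escapes to infinity, or converges weakly to some $g_j$ with $\|g_j^n-g_j\|^2\to\tau_j$. Then $d_{g^n}$ converges pointwise to $d^*=\min(\|\cdot-g_j\|^2+\tau_j)$, the minimum being over the indices of the second kind. By Fatou's lemma, the last integral in (1), computed for $d^*$, is at most $D(h)$.

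This is impossible if all the centers escape. If some escape, the remaining $g_j$, completed by arbitrary points, would be optimal, contrary to (A3). Hence $g=h$ up to order. If some $\tau_j>0$, then $P[d^*\le v]<P[d_h\le v]<1-\alpha$ for small $v>0$, and the integral would exceed $D(h)$. So all $\tau_j$ vanish. •

PROOF OF THEOREM 3.3.- The assertions on $t_n$ and $\theta_n$ were proved in (8). Lemma 5.1(b),(d) gives
$$\mathbb E\big[1_{\{\sigma=1\}}e^{-M\|Y-h_j(t_n)\|_0^2/2}\big]\le\pi_{n,j}\le1,$$
and the left side is bounded away from zero by (14). It is enough to work along subsequences on which $\pi_{n,j}\to\pi_j>0$ for all $j$.

*Step 1: the candidates.* Consider the $k$ point processes $\{J_n(X_i-h_j(t_n))\}_{i\le n}$, with intensities $\Lambda_{n,j}$. For fixed $x_0$ and large $n$, their restrictions to $\{x\le x_0\}$ come from disjoint balls. By Proposition 5.2 and the Poisson limit of the multinomial distribution, these restrictions converge jointly to independent Poisson processes with intensities $\pi_je^xdx\otimes\gamma$.

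By Lemma 5.4, we may restrict attention to candidates within a distance $\epsilon_n\to0$ of $h_j(t_n)$. We take $\epsilon_n^2\ge2t_n$, so that all points with $x\le x_0$ are included for large $n$. By (15), a tuple $g$ of such candidates, with coordinates $(x_j,W_j)$, has rescaled risk
$$H_n:=\theta_n\big(D(g)-D_{t_n}(h(t_n))\big)=\sum_jp_jx_j-K(W)+o(1)\Big(\sum_j|x_j|+\|W\|_*^2\Big).\tag{16}$$
The $o(1)$ is uniform over the tuples. Since $\theta_nn^{-1/3}\to0$, the medoids minimize $H_n$ up to $o_P(1)$.

*Step 2: a lower bound which separates the clusters.* Put $\lambda=1+\kappa/4$ and $\lambda'=\lambda/(\lambda-1)$, with $\kappa$ as in (13). Choose $\varepsilon>0$ such that
$$\lambda(1-\varepsilon)>1,\qquad\lambda\lambda'\varepsilon\le1/(2\operatorname{tr}A).$$
Let $\Pi_d$ be the projection on the first $d$ eigenvectors of $A$, applied to each component. Since $K$ is continuous for $\|\cdot\|_1$,
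$$|K(u)-K(\Pi_du)|\le C\sup_{i>d}(\eta_i'/\eta_i)^{1/2}\,\|u\|_*^2.$$
Fix a sufficiently large $d$ and apply (13) to $\Pi_du$. For large $n$, (16) gives
$$H_n\ge\sum_jp_j\,\ell(x_j,W_j),\tag{17}$$
where
$$\ell(x,W)=x-\varepsilon|x|-N(W),\qquad N(W)=(1-\kappa)\|\Pi_dW\|^2+\varepsilon\|W\|_*^2.$$

*Step 3: tightness.* Apply (6) to a fine net of the unit sphere in the range of $\Pi_d$. For every $s<1$ this gives $\int_{x\le x_0}e^{s\|\Pi_dW\|^2}d\Lambda_{n,j}\le C_se^{x_0}$.

Also by (6), $\int_{x\le x_0}e^{\langle W,v\rangle^2/2}d\Lambda_{n,j}\le3e^{x_0}$ for unit vectors $v$. Jensen's inequality, with weights $\eta_i/\operatorname{tr}A$, gives the same bound for $\exp(\|W\|_*^2/(2\operatorname{tr}A))$. Since $\lambda^2(1-\kappa)<1$, Hölder's inequality with exponents $\lambda$ and $\lambda'$ yields
$$\int_{x\le x_0}e^{\lambda N(W)}\,d\Lambda_{n,j}\le Ce^{x_0}\quad\text{for all }n\text{ and }x_0.$$
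Therefore, for every integer $l$ and every real $y$,
$$\Lambda_{n,j}[l-1<x\le l,\ \ell\le y]\le Ce^l\min\big\{1,\ e^{-\lambda(l-\varepsilon|l|-2-y)}\big\}.$$
The right side is summable over $l\in\mathbb Z$, because $\lambda(1-\varepsilon)>1$. Uniformly in $n$, we obtain
$$\lim_{y\to-\infty}\Lambda_{n,j}[\ell\le y]=0,\qquad\lim_{x_0\to\infty}\Lambda_{n,j}[\ell\le y,\ x>x_0]=0\ \text{ for each }y.\tag{18}$$

Choosing the point with the smallest $x$ in each process gives a tuple with $H_n=O_P(1)$, by Step 1. So $H_n$ is bounded above in probability at the medoids. By the first part of (18), $\ell$ is bounded below in probability over all candidates. By (17), it is then bounded above in probability at each medoid. The second part of (18) shows that, with probability arbitrarily close to one, all the medoids have $x\le x_0$ for a sufficiently large $x_0$.

*Step 4: passage to the limit.* The limiting intensities satisfy (6), and the limiting criterion $\sum p_jx_j-K(W)$ satisfies (17). Thus Step 3 applies to them too, and only finitely many tuples lie below any given level. The minimum is therefore attained. It is attained only once, because, given the marks $W$, the $x$-coordinates have continuous distributions.

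On $\{x\le x_0\}$ we are minimizing over finite configurations which converge in law, and the remainder in (16) tends to zero uniformly on them. Hence the near-minimizers converge to the unique minimizer. Step 3 allows us to let $x_0\to\infty$.

Finally, the substitution $T=x+\log\pi_j$ turns the $j$-th intensity into $e^TdT\otimes\gamma$, and changes the criterion only by a constant. The limit is the one stated, whatever the subsequence. •

PROOF OF COROLLARY 3.4.- By the theorem, $\|\hat h_j-h_j(t_n)\|^2=t_n+O_P(1/\theta_n)$. Also $\|h_j(t_n)-h_j\|=O(t_n)$. The first assertions follow from (8).

If $K=\sum K_j$, the problem (3) splits into $k$ independent problems. In the variables $T'=T-K_j(W)/p_j$ and $W$, the $j$-th intensity is $e^{T'}dT'\otimes e^{K_j(W)/p_j}\gamma(dW)$. The mark of the point with the smallest $T'$ has law proportional to $e^{K_j/p_j}\gamma$. By (13), and because $K_j$ has trace class, this law is centered Gaussian, with covariance $\frac12(\mathrm{Id}-K_j/p_j)^{-1}=p_j\Gamma_j^{-1}$. •

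PROOF OF COROLLARY 3.5.- By (4), $G(d\lambda_d/(e^3M))\le e^{-d}$. For a lower bound we use a covering argument, as in [14].

By Markov's inequality, with probability at least $1/2$ both of the following hold. The first $d$ coordinates of $Z$ lie in the ellipsoid $\sum_{i\le d}z_i^2/\lambda_i\le4d$, and the remaining ones have squared norm at most $4\sum_{i>d}\lambda_i$. Comparing volumes, the ellipsoid is covered by $3^d\prod_{i\le d}\sqrt{\lambda_i/\lambda_d}\le e^{Cd}$ balls of squared radius $4d\lambda_d$. Anderson's inequality gives $G(Cd^{1-q})\ge e^{-Cd}/2$.

Hence $-\log G(t)\asymp t^{-1/(q-1)}$ and $t_n\asymp(\log n)^{1-q}$. By concavity, $\theta_n$ lies between the slopes of $\log G$ over $[t_n,Ct_n]$ and over $[t_n/2,t_n]$. For large $C$, both have order $(\log n)/t_n$. So $\theta_n\asymp(\log n)^q$ and $t_n\sqrt{\theta_n}\asymp(\log n)^{1-q/2}$. The three cases now follow from Theorem 3.3 and Proposition 3.2. •

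PROOF OF COROLLARY 3.6.- Put $\pi_{n,j}(S)=n\Pr[S,\ \|X-h_j(t_n)\|^2\le t_n]$. By Lemma 5.1(b), (5) and (8),
$$\pi_{n,j}(\sigma>1)\le\mathbb E\big[1_{\{\sigma>1\}}e^{-\theta_nt_n(1-\sigma^{-2})}\big]\to0.$$
By Proposition 5.2, with probability tending to one no observation with $\sigma>1$ lies in $\{x\le x_0\}$. Step 3 of the proof of the theorem gives the first assertion.

Let $Z$ be Gaussian. We use the Onsager–Machlup formula in the form
$$\Pr[\|Z+a_n\|^2\le t_n]/G(t_n)\to e^{-\|a\|_0^2/2}\quad\text{if }a_n\to a\text{ in }E_0.$$
For $a_n=a=\mathcal Cv$ it follows from $\rho_a(z)=\exp(\langle v,z\rangle-\|a\|_0^2/2)$. Such points are dense in $E_0$. By Lemma 5.1(c), the ratios are Lipschitz for $\|\cdot\|_0$, uniformly in $n$, which gives the general case.

Using (14) and dominated convergence, we get $\pi_{n,j}(S)\to w_j(S)$. Apply Proposition 5.2 to $S_j$ and to its complement. In the limit, the points of the $j$-th process satisfy $S_j$ independently of each other and of their coordinates $(x,W)$, with probability $w_j(S_j)/w_j(\Omega)$. The selection depends only on those coordinates, and the result follows. •

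## References

[1] Arias-Castro, E. and Jiang, H. (2020). On the consistency of metric and non-metric K-medoids. arXiv:2010.09906.

[2] Arias-de-Reyna, J., Ball, K. and Villa, R. (1998). Concentration of the distances in finite dimensional normed spaces. *Mathematika* **45**, 245–252.

[3] Bogachev, V.I. (2010). *Differentiable Measures and the Malliavin Calculus.* American Mathematical Society.

[4] Borell, C. (1974). Convex measures on locally convex spaces. *Ark. Mat.* **12**, 239–252.

[5] Cameron, R.H. and Martin, W.T. (1944). The Wiener measure of Hilbert neighborhoods in the space of real continuous functions. *J. Math. and Physics* **23**, 195–209.

[6] Cuesta-Albertos, J.A. and Fraiman, R. (2005). Impartial trimmed k-means for functional data. Documento de Trabajo 32, Departamento de Matemática, Universidad de San Andrés.

[7] Cuesta-Albertos, J.A., Gordaliza, A. and Matrán, C. (1997). Trimmed k-means: an attempt to robustify quantizers. *Ann. Statist.* **25**, 553–576.

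[8] Davis, R.A. and Resnick, S.I. (1991). Extremes of moving averages of random variables with finite endpoint. *Ann. Probab.* **19**, 312–328.

[9] Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* **23**, 397–423.

[10] García-Escudero, L.A., Gordaliza, A. and Matrán, C. (1999). A central limit theorem for multivariate generalized trimmed k-means. *Ann. Statist.* **27**, 1061–1079.

[11] Gordaliza, A. (1991). Best approximations to random variables based on trimming procedures. *J. Approx. Theory* **64**, 162–180.

[12] Jaffe, A.Q. (2022). Asymptotic theory of geometric and adaptive k-means clustering. arXiv:2202.13423.

[13] Kaufman, L. and Rousseeuw, P.J. (1987). Clustering by means of medoids. In *Statistical Data Analysis Based on the $L_1$-Norm and Related Methods*, 405–416. North-Holland.

[14] Kuelbs, J. and Li, W.V. (1993). Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* **116**, 133–157.

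[15] Lifshits, M.A. (1997). On the lower tail probabilities of some random series. *Ann. Probab.* **25**, 424–442.

[16] Mas, A. (2009). Representation of small ball probabilities in Hilbert space and lower bound in regression for functional data. arXiv:0901.0264.

[17] Pollard, D. (1982). A central limit theorem for k-means clustering. *Ann. Probab.* **10**, 919–926.

[18] Widder, D.V. (1941). *The Laplace Transform.* Princeton University Press.
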